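# A short proof of the Adler–Beling theorems on LP over the cyclotomic integers and LP with circulant matrices

Claude

*Autonomous unpublished manuscript*

Adler and Beling proved that a linear program (LP) whose constraint matrix has real entries from the ring generated by the $p$th roots of unity can be solved, in the real-number model, in time polynomial in the dimension, in $p$, and in the encoding size of the matrix. The objective and right-hand side may be arbitrary real vectors. They deduced that standard-form LPs with real circulant matrices are solvable in strongly polynomial time. We give a short proof of both results, assuming only LP duality and Gaussian elimination. Our algorithm alternates perceptron steps with rounding to a vertex. The number of rounds is controlled by how many orders of magnitude occur among the minors of one matrix, and a pigeonhole argument shows that there are few.

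*Key words:* Linear programming, strongly polynomial algorithms, circulant matrices, cyclotomic integers, perceptron.

## 1. Introduction

Khachiyan [10] showed that rational linear programs can be solved in polynomial time, and Tardos [17] made the number of arithmetic operations independent of the objective and the right-hand side. Both arguments rely on the fact that a nonzero integer determinant cannot be small. For real data, time is measured by counting operations, and an algorithm is called *strongly polynomial* if:

(S1) its operations are $+,-,\times,/$ and comparison;

(S2) their number is polynomial in the number of input coefficients; and

(S3) on rational input, every number it computes has encoding size polynomial in that of the input.

Adler and Beling [1] carried Tardos' theorem over to matrices with real entries in $W_p=\mathbb Z[\omega]$, where $\omega=\mathrm e^{2\pi\mathrm i/p}$. As a consequence, they obtained a strongly polynomial algorithm for LPs with real circulant matrices. Their proof has three stages. They bound the nonzero members of $W_p$ away from zero, adapt an interior point method to these bounds, and then adapt Tardos' scheme.

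Other routes are now available. The determinant bounds of [1] can be combined with the layered least squares method of Vavasis and Ye [18], or with the proximity framework of Dadush, Natura and Végh [7]. The first route requires a fine analysis of the central path, and the second requires proximity theorems and nested loops around an approximate LP solver. The interior point approach is taken further in [3], and its initialization and bit complexity are treated in [6]. Most recently, OpenAI [13] gave a strongly polynomial algorithm for all real LPs, and Li, Tang and Fang [11] gave a faster version. These algorithms cover the results of [1], but they rest on lattice basis reduction and an elaborate recursive search.

In this paper we prove the theorems of [1] directly. We use no lower bound on algebraic numbers, no proximity theorem, and no other LP algorithm. We do use the duality theorem, in the form stated in Section 4. We also use the fact that Gaussian elimination finds row bases, solves linear systems and inverts matrices in a cubic number of operations while satisfying (S3) [8; 16, Chapter 3].

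The key observation is that the minors of the data need not be bounded above or below. It is enough that their absolute values fall into few intervals of the form $[t,2t)$, however far apart these intervals are. Our algorithm keeps one point of an auxiliary polyhedron for each coordinate. In every round it replaces one of these points by a vertex at which that coordinate is at least four times larger. Vertex coordinates are ratios of minors, so few intervals imply few rounds. A count of subset sums then bounds the number of intervals, treating the roots of unity, the objective and the right-hand side all in the same way.

The ingredients have the following sources.

- The reduction in Section 2 is that of [1].
- Proposition 3.1 is Novikoff's perceptron estimate [12], used as in Chubanov's projection and rescaling method [4] and its variant by Peña and Soheili [14]. The deletion of columns also comes from that method, and Proposition 3.2 is the usual purification to a vertex.
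- Coordinatewise maxima guide the analysis in [3], and convex combinations of vertices control bit size in [6]. Chubanov [5] obtains strongly polynomial bounds when each nonzero coordinate of an optimal solution lies in a suitably narrow range.
- Proposition 4.1 is a form of a lemma of Goemans (see Radzik [15]), proved here by the Erdős–Moser count for distinct subset sums [9]. As described in [11], a related count for sets of minors is used in [13].

What we add is the vertex-replacement loop that joins the perceptron to this count.

The paper proceeds as follows. Section 2 reduces circulant LPs to LPs over $W_n$. Section 3 gives the algorithm, for homogeneous systems with arbitrary real coefficients. Section 4 bounds its running time over $W_p$ and completes the circulant case. Section 5 treats square roots, and Section 6 contains some remarks.

## 2. Circulant linear programs

We work throughout with the pair

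$$\text{(P)}\quad \min\{c^{\mathrm T}x : Ax=b,\ x\ge 0\},\qquad\qquad \text{(D)}\quad \max\{b^{\mathrm T}y : A^{\mathrm T}y+z=c,\ z\ge 0\},$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. To *solve* them is to decide which of them are feasible and, if both are, to find optimal solutions.

**Definition.** A number $\alpha\in W_p$ has *height at most* $T$ if it is a sum of at most $T$ terms of the form $\pm\omega^k$, with repetitions allowed. The least such $T$ is the representation height of [1].

**Definition.** An $n\times n$ matrix $A$ is *circulant* if $A_{jk}=a_{k-j}$ for some $a_0,\dots,a_{n-1}$, where indices are read modulo $n$.

The entries of a circulant matrix can be arbitrary, but its kernel is described by roots of unity.

**Proposition 2.1.** *From a real $n\times n$ circulant matrix $A$, Gaussian elimination produces a real $n\times n$ matrix $G$ with the same kernel whose entries belong to $W_n$ and have height at most $n$.*

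**Proof.** If $A=0$, take $G=0$. Otherwise let $B$ consist of a maximal independent set of rows of $A$, and put $G=nB^{\mathrm T}(BB^{\mathrm T})^{-1}B$. Then $G/n$ is the orthogonal projector of $\mathbb C^n$ with the same kernel as $A$.

Let $\omega=\mathrm e^{2\pi \mathrm i/n}$. The vectors $f_l=(1,\omega^l,\dots,\omega^{(n-1)l})^{\mathrm T}$, $0\le l<n$, are orthogonal and have squared norm $n$. They satisfy $Af_l=(\sum_k a_k\omega^{kl})f_l$. Hence $G=\sum_{l\in S}f_lf_l^*$, where $S$ indexes the nonzero eigenvalues. In other words, $G_{jk}=\sum_{l\in S}\omega^{(j-k)l}$. □

**Theorem 2.1** ([1, Theorems 2.1 and 2.2]). *If $A$ is a real circulant matrix and $b$ and $c$ are real, then* (P) *can be solved in strongly polynomial time.*

The proof is completed at the end of Section 4.

## 3. Homogeneous systems whose minors have few scales

In this section $M$ is any real $r\times s$ matrix, and we seek a solution of $Mw=0$, $w\ge0$ with the largest possible support. We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector. The notation $w>0$ means that every coordinate of $w$ is positive.

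**Definition.** Let $\hat M$ be $M$ with the row $e^{\mathrm T}$ appended. The *number of scales* $\sigma(M)$ is the least number of intervals $[t,2t)$, $t>0$, that cover the absolute values of the nonzero minors of $\hat M$, of all orders.

Deleting rows or columns of $M$ cannot increase $\sigma(M)$. In the next three propositions we assume that the rows of $M$ are independent, so that $r\le s$.

**Definition.** Let $R\subseteq\mathbb R^s$ be the row space of $M$, and let

$$Q=\{u\in e+R : u\ge 0\}.$$

A point $v\in Q$ is a *vertex* if no nonzero $g\in R$ vanishes at all the coordinates where $v$ vanishes.

Our first step either solves the system or finds a point of $Q$ that lies much farther out in one coordinate.

**Proposition 3.1.** *Given $u\in Q$ with $u>0$, one can find in $\mathrm O(s^5)$ operations either*

(i) *a vector $w>0$ with $Mw=0$; or*

(ii) *a point $u'\in Q$ and an index $j$ with $u'_j\ge 4s\,u_j$.*

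**Proof.** Let $U=\operatorname{diag}(u)$ and $K=4s^2$. Compute the orthogonal projector $\Pi$ onto the kernel of $MU^{-1}$. Starting with $h=0$, perform the following step $K^2$ times. If $\Pi h>0$, stop and return $w=U^{-1}\Pi h$, which satisfies (i). Otherwise choose $i$ with $(\Pi h)_i\le0$ and add $e_i$ to $h$.

Each step updates $\Pi h$ in $\mathrm O(s)$ operations, and

$$\|\Pi(h+e_i)\|_2^2=\|\Pi h\|_2^2+2(\Pi h)_i+\|\Pi e_i\|_2^2\le\|\Pi h\|_2^2+1.$$

If we never stop, we therefore end with $h\ge0$, $e^{\mathrm T}h=K^2$ and $\|\Pi h\|_2\le K$. Put

$$u'=u+U(h-\Pi h)/K.$$

The vector $h-\Pi h$ lies in the row space of $MU^{-1}$, so $u'-u\in R$. Since $(\Pi h)_i\le K$, we have $u'_i\ge u_ih_i/K\ge0$ for all $i$. Thus $u'\in Q$. Finally, some $j$ has $h_j\ge K^2/s$, and then $u'_j\ge u_jK/s=4s\,u_j$. □

Next we move to a vertex without losing this gain.

**Proposition 3.2.** *Given $u\in Q$ and an index $j$, one can find in $\mathrm O(s^4)$ operations either*

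(i) *a nonzero $g\in R$ with $g\ge0$; or*

(ii) *a vertex $v$ with $v_j\ge u_j$.*

**Proof.** By Gaussian elimination, look for a nonzero $g\in R$ that vanishes wherever $u$ does. If there is none, then $u$ is a vertex. Otherwise choose the sign of $g$ so that $g_j\ge0$. If $g\ge0$, return it. If not, replace $u$ by $u+\lambda g$, with $\lambda$ as large as nonnegativity permits, and repeat.

Such a step stays in $Q$ and does not decrease $u_j$. It keeps all the zeros of $u$ and creates a new one, so there are at most $s$ steps. □

**Proposition 3.3.** *Every nonzero coordinate of a vertex is a ratio of two minors of $\hat M$.*

**Proof.** Let $v=e+M^{\mathrm T}y$ be a vertex. If $r=0$, then $v=e$ and the claim is clear. Otherwise, the definition of a vertex says that the columns $M_i$ with $v_i=0$ have rank $r$. Choose a set $J$ of $r$ such columns with $M_J$ nonsingular, and let $v_j\neq0$, so that $j\notin J$. Adding $y^{\mathrm T}$ times the first $r$ rows to the last row gives

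$$\det\begin{pmatrix}M_J&M_j\\ e^{\mathrm T}&1\end{pmatrix}=\det\begin{pmatrix}M_J&M_j\\ 0&v_j\end{pmatrix}=v_j\det M_J.\qquad\square$$

We can now give the algorithm.

**Theorem 3.1.** *Given a real $r\times s$ matrix $M$, one can find a solution of $Mw=0$, $w\ge0$ whose support contains that of every other solution, in $\mathrm O(rs^3+s^7\sigma(M)^2)$ operations. The algorithm is not given $\sigma(M)$, and it satisfies* (S1) *and* (S3).

**Proof.** Discard dependent rows of $M$, and set $v^1=\dots=v^s=e$. Then repeat the following *round*.

1. Let $u=(v^1+\dots+v^s)/s$.
2. Apply Proposition 3.1 to $u$. If it returns $w$, stop. Otherwise it returns $u'$ and $j$.
3. Apply Proposition 3.2 to $u'$ and $j$. If it returns $g$, stop. Otherwise replace $v^j$ by the vertex $v$ that it returns.

We maintain that $v^i\in Q$ and $v^i_i\ge1$ for all $i$. These conditions give $u\in Q$ and $u_i\ge v^i_i/s>0$, so step 2 is legitimate. They are preserved because the new vertex satisfies

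$$v_j\ \ge\ u'_j\ \ge\ 4s\,u_j\ \ge\ 4v^j_j.\tag{$*$}$$

To count the rounds, fix $\sigma=\sigma(M)$ intervals as in the definition. By Proposition 3.3, each new value of $v^j_j$ has the form $\alpha/\beta$, where $\alpha$ and $\beta$ lie in these intervals. Two such ratios that use the same ordered pair of intervals differ by a factor less than 4. By $(*)$, no pair is used twice for the same $j$. Hence we stop within $s\sigma^2+1$ rounds, each of which costs $\mathrm O(s^5)$ operations.

If we stop with $w>0$, we are done. Suppose that we stop with $g$. Every solution $w\ge 0$ satisfies $g^{\mathrm T}w=0$, and so vanishes on the support of $g$. We fix these variables at zero, delete their columns, and start afresh with the smaller matrix. If no columns remain, the answer is $w=0$. There are at most $s$ starts, and each spends $\mathrm O(rs^2)$ operations on discarding rows. This gives the stated bound.

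It remains to check (S3), so let $M$ be rational. By Proposition 3.3, the size of the vectors $v^i$ is bounded by one polynomial in the size of $M$, however many rounds have passed. It therefore suffices to examine a single round. The average $u$ has polynomial size, and so does $\Pi$, which comes from $M$ and $u$ by Gaussian elimination. The vector $h$ has integer entries between $0$ and $16s^4$, so $\Pi h$, $w$ and $u'$ have polynomial size.

In Proposition 3.2, each direction $g$ is computed from $M$ and a set of indices alone, and hence has polynomial size. A step that makes coordinate $i$ vanish multiplies the current point by $I-ge_i^{\mathrm T}/g_i$. A product of at most $s$ such matrices again has polynomial size. □

## 4. LP over the cyclotomic integers

We now bound the number of scales for the system that expresses optimality in (P) and (D). The following count does the work that lower bounds on algebraic numbers and Tardos' scheme do in [1].

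**Proposition 4.1.** *Let $\theta_1,\dots,\theta_\ell$ be complex numbers and let $H$ be a positive integer. Let $X$ be a nonempty finite set of positive reals, each of which is a sum of at most $H$ terms $\pm\theta_i$. Then $X$ is covered by at most $2\ell\log_2(4\ell H)$ intervals $[t,2t)$.*

**Proof.** Let $t_1=\min X$. Let $t_{i+1}$ be the least member of $X$ that is at least $2t_i$, for as long as there is one. We obtain $t_1,\dots,t_q$, and the intervals $[t_i,2t_i)$ cover $X$.

Each $t_i$ exceeds the sum of its predecessors, so the $2^q$ subset sums of $t_1,\dots,t_q$ are distinct. Each of these sums has the form $\sum_i a_i\theta_i$ with integers $|a_i|\le qH$. Therefore

$$2^q\le(2qH+1)^\ell\le(4qH)^\ell.$$

With $\lambda=q/\ell$, this reads $\lambda\le\log_2(4\ell H)+\log_2\lambda$. If $\lambda\ge4$, then $\log_2\lambda\le\lambda/2$, and so $\lambda\le2\log_2(4\ell H)$. If $\lambda<4$, the same bound holds trivially. □

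The duality theorem [16, Chapter 7] states that (P) and (D) are both feasible if and only if they have feasible solutions with $c^{\mathrm T}x=b^{\mathrm T}y$, and that such solutions are optimal. Accordingly, let $N=2m+2n+1$, and consider the system $Mw=0$, $w\ge0$ in the $N$ variables $w=(x,y^+,y^-,z,\tau)$, where

$$M=\begin{pmatrix}A&0&0&0&-b\\ 0&A^{\mathrm T}&-A^{\mathrm T}&I&-c\\ c^{\mathrm T}&-b^{\mathrm T}&b^{\mathrm T}&0&0\end{pmatrix}.$$

**Proposition 4.2.** *For any real $A$, $b$ and $c$, problems* (P) *and* (D) *can be solved in $\mathrm O(N^7\sigma(M)^2)$ operations by an algorithm that satisfies* (S1) *and* (S3).

**Proof.** Apply Theorem 3.1 to $M$. If the solution has $\tau>0$, then $x/\tau$ and $(y^+-y^-,z)/\tau$ are optimal. Otherwise no solution has $\tau>0$, so (P) or (D) is infeasible. In that case apply Theorem 3.1 to the submatrices $(A,\,-b)$ and $(A^{\mathrm T},\,-A^{\mathrm T},\,I,\,-c)$ of $M$. The corresponding problem is feasible exactly when the last variable comes out positive. □

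Observe that $b$ and $c$ occupy only one row and one column of $M$. This is why they may be arbitrary in the main theorem.

**Theorem 4.1.** *Suppose that the entries of $A$ are real members of $W_p$ of height at most $T$, where $T\ge1$, and let $b$ and $c$ be any real vectors. Then the algorithm of Proposition 4.2 solves* (P) *and* (D) *in*

$$\mathrm O\big(p^2N^{13}\log^2(pNT)\big)$$

*operations, where $N=2m+2n+1$. It is given only $A$, $b$ and $c$.*

**Proof.** A minor of $\hat M$ is a signed sum of at most $N!$ products, each of at most $N$ entries. Such a product contains at most one entry from the last row of $M$ and at most one from the last column. Up to sign, these entries are zero or belong to

$$E=\{1,b_1,\dots,b_m,c_1,\dots,c_n\}.$$

Every other factor is $0$, $1$ or $\pm A_{ij}$, and so has height at most $T$. Multiplying out, we see that every minor, and hence also its absolute value, is a sum of at most $(NT)^N$ terms

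$$\pm\,\omega^k\beta\gamma,\qquad 0\le k<p,\quad \beta,\gamma\in E.$$

Proposition 4.1, with $\ell\le pN^2$ and $H=(NT)^N$, gives $\sigma(M)=\mathrm O(pN^3\log(pNT))$. Now apply Proposition 4.2. □

Theorem 4.1 contains Theorems 3.1, 3.2, 4.1 and 4.2 of [1]. Indeed, if $A\ne0$ and $T$ is the largest height of an entry, then $\log T$ is at most the representation size $L(A)$ used there, and at most the encoding size of $A$. The bounds in [1] omit $m$, which is at most $n$ once redundant equations are discarded.

In the second input model of [1], each entry $\sum_k a_k\omega^k$ is given by its integers $a_k$, and $\cos(2\pi/p)$ is available. Being real, the entry equals $\sum_k a_k\cos(2\pi k/p)$. It can therefore be evaluated in $\mathrm O(p)$ operations from the recurrence $\cos(k+1)\phi=2\cos\phi\cos k\phi-\cos(k-1)\phi$.

We return finally to circulant matrices.

**Proof of Theorem 2.1.** Use Gaussian elimination to find $x^0$ with $Ax^0=b$. If there is none, (P) is infeasible. Otherwise, with $G$ as in Proposition 2.1, the equations $Ax=b$ are equivalent to $Gx=Gx^0$. Theorem 4.1, with $p=T=m=n$, solves the resulting problem in $\mathrm O(n^{15}\log^2 n)$ operations. If $A$, $b$ and $c$ are rational, then $G$ and $Gx^0$ are rational and of polynomial size, so (S3) holds by Proposition 4.2. □

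## 5. LP with square-root coefficients

Adler and Beling handle square roots by embedding them in a ring $W_p$ by means of Gauss sums. Here no embedding is needed. Let $d_1,\dots,d_k$ be positive integers with product $d$, and write $d_J=\prod_{j\in J}d_j$ for $J\subseteq\{1,\dots,k\}$.

**Theorem 5.1.** *Suppose that each entry of $A$ has the form $\sum_J a_J\sqrt{d_J}$, with integers $a_J$ satisfying $\sum_J|a_J|\le T$, where $T\ge1$. Let $b$ and $c$ be real. Then, given $A$, $b$ and $c$ as real numbers, one can solve* (P) *and* (D) *in a number of operations polynomial in $m$, $n$, $2^k$ and $\log(dT)$.*

**Proof.** A product of at most $N$ of the numbers $\sqrt{d_J}$ equals one of them times a positive integer that is at most $d^N$. Expanding as in the proof of Theorem 4.1, we find that every minor of $\hat M$ is a sum of at most $(NTd)^N$ terms $\pm\sqrt{d_J}\,\beta\gamma$ with $\beta,\gamma\in E$. Apply Proposition 4.1 with $\ell\le2^kN^2$, and then Proposition 4.2. □

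Once any $d_j$ equal to 1 is dropped, we have $2^k\le d$, so this contains [1, Theorem 5.1]. A bound that is exponential in $k$ but polynomial in $\log d$ is announced in [1] for the sequel [2].

## 6. Remarks

We have aimed at a short proof and not at a fast algorithm. The exponent in Theorem 4.1 is larger than those obtained by combining the determinant bounds of [1] with [7] or [18].

The rounding to a vertex serves two purposes. It confines the quantities $v^j_j$ to few scales, which gives the operation count. It also resets the size of the numbers in every round, which gives (S3). For this reason the rational and real circulant cases, which have separate proofs in [1], need only one here.

The analysis does not give strong polynomiality for general LPs. The $s\times s$ diagonal matrix with entries $2^{2^i}$, $0\le i<s$, already has at least $2^s-1$ scales. The matrices treated here have few scales because all their minors are integer combinations of polynomially many fixed numbers, with coefficients of polynomial bit size.

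## References

[1] I. Adler and P.A. Beling, "Polynomial algorithms for LP over a subring of the algebraic integers with applications to LP with circulant matrices," *Mathematical Programming* 57 (1992) 121–143.

[2] I. Adler and P.A. Beling, "Polynomial algorithms for linear programming over the algebraic numbers," *Algorithmica* 12 (1994) 436–457.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L.A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810.

[4] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems," *Mathematical Programming* 153 (2015) 687–713.

[5] S. Chubanov, "A polynomial algorithm for linear optimization which is strongly polynomial under certain conditions on optimal solutions," preprint, Optimization Online (2015).

[6] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, "Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time," arXiv:2610.26073 (2026).

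[7] D. Dadush, B. Natura and L.A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," arXiv:2009.04942 (2020).

[8] J. Edmonds, "Systems of distinct representatives and linear algebra," *Journal of Research of the National Bureau of Standards* 71B (1967) 241–245.

[9] P. Erdős, "Problems and results in additive number theory," *Colloque sur la Théorie des Nombres, Bruxelles, 1955* (1956) 127–137.

[10] L. Khachiyan, "A polynomial algorithm in linear programming," *Soviet Mathematics Doklady* 20 (1979) 191–194.

[11] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).

[12] A.B.J. Novikoff, "On convergence proofs on perceptrons," *Proceedings of the Symposium on the Mathematical Theory of Automata* 12 (1962) 615–622.

[13] OpenAI, preprint on strongly polynomial linear programming (2026); cited here as described in [11].

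[14] J. Peña and N. Soheili, "Solving conic systems via projection and rescaling," arXiv:1512.06154 (2015).

[15] T. Radzik, "Newton's method for fractional combinatorial optimization," *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science* (1992) 659–669.

[16] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, Chichester, 1986).

[17] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[18] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.
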